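# How much restaking security can you certify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restaking network needs less stake when attack profits have diminishing returns, but it can only rely on the savings that it can verify. We ask how much overcollateralization a polynomial-time audit must demand against the $\ell_p$ adversary of Chitra and Pai. For a network with $S$ services in which at most $T$ attacks can follow a shock, we give an audit with overhead $\min\{S,\,TS^{1/p}\}^{1-1/p}$, up to a factor polylogarithmic in the total stake and profit. For $1<p\le 2$, with the shock size as part of the input, this is optimal up to a factor $S^{\epsilon}$ under the hypergraph Dense versus Random conjecture. Under that conjecture, the exponent for certifying security against one attack is exactly $(p-1)/p^2$ when $p\le2$, and lies between $1/(2p)$ and $(p-1)/p^2$ when $p>2$. For cascades of unbounded length, the exponent $1-1/p$ is optimal for every $p>1$ unless P = NP. In the worst case, an auditor who must rule out long cascades can do essentially no better than treating the adversary as linear.

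## 1 Introduction

Proof of Stake networks deter attacks by making them cost more than they earn. For a single chain this is easy to check: one compares the profit from corruption with the stake that an attacker would lose. Users can therefore confirm that the chain is safe, and the chain can avoid paying for much more stake than it needs.

**Restaking.** In a restaking network [Eig23], one deposit backs many services. A coalition of node operators can corrupt several services while forfeiting its stake only once, so security depends on every subset of services. Moreover, the stake lost in one attack no longer protects the remaining services, which can make a second attack profitable. A small shock can then start a cascade [DR24].

**Diminishing Returns.** Chitra and Pai [CP24] argue that attacking many services at once is costly. Their $\ell_p$ adversary earns the $\ell_p$ norm of the profits of the services it attacks, rather than their sum. With $S$ services, this can lower the stake required by a factor as large as $S^{1-1/p}$. They also propose rewarding operators for rebalancing after an attack, so that cascades are cut short.

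**Audits.** A protocol that wants these savings must first establish that its network is safe. An efficient test will reject some safe networks, and the extra stake needed to pass the test has to be paid for like any other stake. We call this factor the *overhead* of the audit. What is the smallest possible overhead against an $\ell_p$ adversary, and how does it depend on how quickly cascades are stopped?

**Prior Work.** For linear profits, Durvasula and Roughgarden [DR24] show that overcollateralization bounds cascades. They observe that deciding security exactly is coNP-hard; see also [BE25] for a related model. The efficient test in [Eig23, DR24] is only a sufficient condition, and secure graphs can violate it by a factor linear in $S$ [MS25].

For $\ell_p$ profits, [CP24] gives conditions on the pairwise overlaps between services. It also gives a greedy scheme for a different objective, the choice of rewards, with a stated approximation factor of order $S^{1/p}$. Checking the services one at a time gives a security audit with overhead $O(S^{1/p})$, and Appendix B shows that a test which reads only overlaps cannot do better. We know of no earlier improvement on this bound, and of no inapproximability result for $\ell_p$ adversaries.

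The closest combinatorial problem is Minimum $k$-Union, which asks for $k$ out of $S$ sets with the smallest union. Chlamtáč, Dinitz and Makarychev [CDM17], building on [BCC+10], show that its approximation exponent is $1/4$ under the hypergraph Dense versus Random conjecture. There the number of sets is prescribed, whereas our adversary chooses how many services to attack.

### 1.1 Our results

We obtain the following overheads, omitting logarithmic factors. Here "optimal" means that the exponent of $S$ cannot be lowered.

| What is certified | Overhead | Optimal for | Assuming |
|---|---|---|---|
| No profitable attack | $S^{(p-1)/p^2}$ | $1<p\le2$ | Dense versus Random |
| Also no large cascade of at most $T$ attacks | $\min\{S,TS^{1/p}\}^{1-1/p}$ | $1<p\le2$, shock size in the input | Dense versus Random |
| Also no large cascade of any length | $S^{1-1/p}$ | all $p>1$ | P ≠ NP |

**Single Attacks.** The adversaries $p=1$ and $p=\infty$ are easy to audit. Our audit interpolates between them, and we show that this simple method has the optimal exponent for $p\le2$. The hardest adversary is $p=2$, with overhead $S^{1/4}$. The lower bound holds for equal stakes, equal profits and any fixed corruption threshold, such as $1/3$. For $p>2$ our bounds do not match, and the lower bound has exponent $1/(2p)$.

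**The Value of Rebalancing.** We summarize rebalancing by the number $T$ of attacks that can occur before the network is repaired. For $p\le 2$, the optimal overhead grows as $T^{1-1/p}$ until $T=S^{1-1/p}$. At that point it reaches $S^{1-1/p}$, which is the largest saving that diminishing returns can offer. For $p=2$, stopping cascades after one attack lowers the overhead from $S^{1/2}$ to $S^{1/4}$, while stopping them after $\sqrt S$ attacks does not lower the exponent at all.

**Hardness at All Scales.** The lower bounds are our main contribution. The usual hard instance for Minimum $k$-Union gives no gap here, because attacking one service or attacking all of them is always about as good as the hidden attack. We instead attach pools of stake to the vertex subsets of a hypergraph, with one level of pools for each subset size. The pools are weighted so that a hidden dense set pays about the same small amount at every level. In a random hypergraph, an attack of any size is expensive at the level that matches its size.

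## 2 Model

We use the restaking graphs of [DR24] with the profit functions of [CP24]. We write $S$ both for the set of services and for its size, and define $q$ by $1/p+1/q=1$. Finite fixed parameters are rational.

**Restaking Graphs.** A restaking graph $G$ consists of:

- a bipartite graph between services $S$ and node operators $V$, in which each service $s$ has a nonempty set of operators $\partial s$;
- a positive integer stake $\sigma_v$ for each operator $v$;
- a positive integer profit $\pi_s$ and a rational threshold $\alpha_s\in(0,1]$ for each service $s$.

We write $\sigma_B=\sum_{v\in B}\sigma_v$, $\pi_A=\sum_{s\in A}\pi_s$ and $W=\sigma_V+\pi_S$. The profit from corrupting $A\subseteq S$ is $f_p(A)=(\sum_{s\in A}\pi_s^p)^{1/p}$, or $\max_{s\in A}\pi_s$ when $p=\infty$. For real $\lambda>0$, the graph $\lambda G$ is $G$ with every profit multiplied by $\lambda$.

**Security.** A pair $(A,B)$ with $\emptyset\ne A\subseteq S$ and $B\subseteq V$ is *feasible* if $\sigma_{B\cap\partial s}\ge\alpha_s\sigma_{\partial s}$ for every $s\in A$. It is an *attack* if also $f_p(A)\ge\sigma_B$. A graph with no attack is *secure*. The *security margin* is

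$$\mu_p(G)=\min_{(A,B)\text{ feasible}}\frac{\sigma_B}{f_p(A)}.$$

Thus $\lambda G$ is secure exactly when $\lambda<\mu_p$. For $\gamma>0$, the $\gamma$-security condition of [CP24] says that $\mu_p\ge1+\gamma$.

**Cascades.** A *shock* of size $\psi\in(0,1/4]$ deletes a set $D$ of operators with $\sigma_D\le\psi\sigma_V$. A *cascade* is a sequence $(A_1,B_1),(A_2,B_2),\dots$ in which each pair is an attack on the graph that remains after deleting $D$ and all earlier pairs. Let

$$R^T_\psi(G)=\psi+\max\ \frac{\sigma_{B_1}+\sigma_{B_2}+\cdots}{\sigma_V},$$

where the maximum is over all shocks and all cascades of at most $T$ attacks. Each attack deletes a service, so $T=S$ gives the unrestricted cascade coefficient $R_\psi(G)$. The *cascade margin* is

$$\rho_p(G,\psi,T)=\sup\{\lambda:\ \lambda G\text{ is secure and }R^T_\psi(\lambda G)\le2\psi\}.$$

Both conditions are preserved when $\lambda$ decreases. We take $T$ as given and do not model the incentives that enforce it.

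We use the following observation from [DR24, Lemma 1].

**Lemma 1.** *For any shock $D$ and any nonempty cascade, the pair $(\bigcup_tA_t,\ D\cup\bigcup_tB_t)$ is feasible in the original graph.*

*Proof.* Let $s\in A_t$, and let $X$ be the set of operators deleted before attack $t$. Then $\sigma_{B_t\cap\partial s}\ge\alpha_s\sigma_{\partial s\setminus X}$. Add $\sigma_{X\cap\partial s}$ to both sides and use $\alpha_s\le1$. ∎

**Audits.** An *audit* for a margin $\mu$ with *overhead* $\Gamma$ is a polynomial-time algorithm that outputs a number $\hat\mu$ with $\hat\mu\le\mu\le\Gamma\hat\mu$. An audit for $\rho_p$ also receives $\psi$ and $T$. Both margins scale linearly with the stakes. A network that holds $\Gamma$ times the stake it needs is therefore sure to pass, and at a fixed yield its rewards are $\Gamma$ times larger as well.

**Dense versus Random.** Fix integers $r>c\ge3$ and a number $w\in(0,1/2)$. We consider $r$-uniform hypergraphs on $n$ vertices of two kinds:

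- *Random:* each $r$-set is an edge independently with probability $n^{c-r}$.
- *Dense:* some set of at most $n^w$ vertices contains at least $n^{w(c-1)}$ edges.

**Conjecture (DvR).** *For all such $r,c,w$, no polynomial-time algorithm answers "dense" on every dense hypergraph and answers "random" with probability $1-o(1)$ on a random one.*

This follows from [CDM17, Conjecture 1.5] with log-density $c-1$ and planted log-density $c-3/2$. Dhawan, Mao and Wein [DMW23] prove that low-degree polynomial tests fail on the planted version in this regime.

## 3 The Overhead of an Audit

For fixed $p$ and $\tau\in[0,1]$, define

$$\kappa(w)=\frac wp+\frac{\min\{\tau,w\}}q,\qquad w^*=\min\Big\{\frac1q,\frac12\Big\}.$$

**Theorem 1.**

*(a) For every $p\in[1,\infty]$, there is an audit for $\mu_p$ with overhead $O(S^{1/(pq)}\log^2W)$, and an audit for $\rho_p$ with overhead $O(\min\{S,TS^{1/p}\}^{1/q}\log^2W)$.*

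*Now assume DvR, and fix $p\in(1,\infty)$ and $\epsilon>0$.*

*(b) No audit for $\mu_p$ has overhead $S^{w^*/p-\epsilon}$. This holds even if all stakes and profits equal $1$ and all thresholds equal any fixed $\alpha\in(0,1]$.*

*(c) For each fixed $\tau\in[0,1]$, no audit for $\rho_p$ has overhead $S^{\kappa(w^*)-\epsilon}$ on inputs with $T=\lceil S^\tau\rceil$. This holds even if all stakes, profits and thresholds equal $1$.*

When $p\le2$ we have $w^*=1/q$. Then $w^*/p=1/(pq)=(p-1)/p^2$ and $\kappa(w^*)=\min\{1,\tau+1/p\}/q$. The hard instances have $W$ polynomial in $S$, so the exponents in (b) and (c) match those in (a).

**Outline of Proof of Theorem 1.** The proof has six steps.

1. We estimate $\mu_1$ and $\mu_\infty$, and interpolate to estimate $\mu_p$.
2. We bound $\rho_p$ in terms of $\mu_1$ and $\mu_p$. This proves (a).
3. We turn a hypergraph into a restaking graph whose margins are small if the hypergraph is dense.
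4. If the hypergraph is random, we show that corrupting $j$ services costs roughly $j^{1-w}$ times as much as the dense attack or more, for all $j$ at once.
5. We deduce that in the random case every cascade stays small.
6. We compare the two cases. This proves (b) and (c).

### 3.1 Proofs of Steps 1 and 2

Let $\Lambda=1+\lceil\log_2W\rceil$. The two endpoint margins can be estimated by standard covering arguments, which we give in Appendix A.

**Lemma 2.** *In polynomial time one can find a feasible pair whose ratio $m_1=\sigma_B/f_1(A)$ is at most $4\Lambda^2\mu_1$. One can also find a feasible pair with a single service whose ratio $m_\infty=\sigma_B/f_\infty(A)$ is at most $2\mu_\infty$.*

Interpolating between tractable endpoints is a familiar way to estimate matrix norms [Ste05]. Taking the better of a very small solution and a densest one is used for subgraph problems in [KM18].

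**Claim 1 (Step 1).** *Let $\hat\mu_p=(m_1/4\Lambda^2)^{1/p}(m_\infty/2)^{1/q}$. Then $\hat\mu_p\le\mu_p\le4\Lambda^2S^{1/(pq)}\hat\mu_p$.*

*Proof.* Every feasible pair satisfies

$$f_p(A)\le f_1(A)^{1/p}f_\infty(A)^{1/q}\le\frac{\sigma_B}{\mu_1^{1/p}\mu_\infty^{1/q}}.$$

Hence $\mu_p\ge\mu_1^{1/p}\mu_\infty^{1/q}\ge\hat\mu_p$. Conversely, $f_1\le S^{1/q}f_p$, so the two pairs of Lemma 2 give

$$\mu_p\le\min\{S^{1/q}m_1,\ m_\infty\}\le(S^{1/q}m_1)^{1/p}\,m_\infty^{1/q}\le4\Lambda^2S^{1/(pq)}\hat\mu_p.\qquad∎$$

The next claim adapts [DR24, Theorem 1]. As [CP24] points out, a union of $\ell_p$ attacks need not be an attack, and this is the source of the factor $T^{1/q}$.

**Claim 2 (Step 2).** *For all $\psi$ and $T$, we have $\frac12\max\{\mu_1,\ \mu_p/T^{1/q}\}\le\rho_p\le\mu_p$.*

*Proof.* The upper bound holds by definition. Let $\lambda$ be the left-hand side. Since $\mu_1\le\mu_p$, the graph $\lambda G$ is secure. Take a shock $D$ and a nonempty cascade of at most $T$ attacks in $\lambda G$, with unions $A$ and $B$. The sets $A_t$ are disjoint, so Hölder's inequality and Lemma 1 give

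$$\sigma_B\le\lambda\sum_tf_p(A_t)\le\lambda\min\{f_1(A),\ T^{1/q}f_p(A)\}\le\frac{\sigma_D+\sigma_B}2.$$

Thus $\sigma_B\le\sigma_D\le\psi\sigma_V$. ∎

The audit for $\rho_p$ outputs $\hat\rho=\frac12\max\{m_1/4\Lambda^2,\ \hat\mu_p/T^{1/q}\}$. By Claim 2, $\hat\rho\le\rho_p$. By Claim 1 and the bound $\mu_p\le S^{1/q}m_1$,

$$\rho_p\le\mu_p\le8\Lambda^2\min\{S^{1/q},\ T^{1/q}S^{1/(pq)}\}\,\hat\rho.$$

Rounding the outputs down to rationals costs a constant factor. This proves (a). The output does not depend on $\psi$, so it is valid for all shock sizes at once.

### 3.2 Proof of Step 3

Fix $w\in(0,w^*)$, an integer $c\ge3$, and a multiple $r$ of $c!$ with $r\ge3c^2$. Throughout, $n$ is sufficiently large in terms of these constants. Let $H$ be an $r$-uniform hypergraph with $n$ vertices and between $n^{c-1}$ and $n^c$ edges. Put

$$U=n^{wc},\qquad u_i=\lceil Un^{-wi}\rceil\quad(1\le i\le c),\qquad d=n+\sum_{i=1}^c\binom riu_i.$$

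The restaking graph $G_\alpha(H)$ has unit stakes, unit profits and common threshold $\alpha$. It is built as follows.

- The services are the edges of $H$.
- For each $1\le i\le c$ and each set $I$ of $i$ vertices, there is a *level-$i$ pool* of $u_i$ operators. They validate exactly the edges that contain $I$.
- Each service has enough *private* operators, which validate nothing else, to bring its total to $\lfloor d/\alpha\rfloor$.

Subsets of one fixed size serve as ground elements in a reduction of [LMT26]. Here it is essential to use all the levels together, with these weights.

The graph has size polynomial in $n$. Each service has at least $n$ private operators, and exactly $n$ when $\alpha=1$. Since $d-1<\alpha\lfloor d/\alpha\rfloor\le d$, a coalition corrupts a service exactly when it holds at least $d$ of that service's operators.

For the cascade margin, set $\Delta=\lceil2cU\rceil$, $\psi=\Delta/\sigma_V$ and $T=\lceil S^\tau\rceil$. We have $\psi\le1/4$ because $\sigma_V\ge nS\ge n^c$.

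**Claim 3 (Step 3).** *If $H$ is dense, then $\mu_p(G_\alpha(H))\le2Un^{1-cw/p}$ and $\rho_p(G_1(H),\psi,T)\le2Un^{2-c\kappa(w)}$.*

*Proof.* Let $k=\lceil n^{w(c-1)}\rceil$, so that $k\le U$ and $kn\ge U\sqrt n>\Delta$. Let $Z$ be a set of at most $n^w$ vertices that contains a set $A$ of $k$ edges. Let $D$ be the union of the pools of all subsets of $Z$. Then

$$|D|\le\sum_{i=1}^cn^{wi}\cdot2Un^{-wi}\le\Delta.$$

Together with $n$ private operators from each service in $A$, the set $D$ corrupts $A$. Hence

$$\mu_p\le\frac{\Delta+kn}{k^{1/p}}\le2nk^{1/q}\le2nU^{1/q}=2Un^{1-cw/p}.$$

Now let $\alpha=1$ and use $D$ as the shock. Each service in $A$ is left with only its $n$ private operators. Split $A$ into $T'=\min\{T,k\}$ nonempty groups, each of size at most $2k/T'$. In $\lambda G_1(H)$, a group of size $j$ costs $nj$ and earns $\lambda j^{1/p}$. So the groups form a cascade when $\lambda=n(2k/T')^{1/q}$. This cascade destroys $kn>\psi\sigma_V$ stake, and therefore $\rho_p\le\lambda$.

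Finally, $T\ge n^{\tau c-1}$ gives $k/T'\le n^{1+c(w-\min\{\tau,w\})}$. Since $(w-\min\{\tau,w\})/q=w-\kappa(w)$, we obtain $\lambda\le2Un^{2-c\kappa(w)}$. ∎

### 3.3 Proof of Step 4

Call $H$ *spread* if, for every $1\le i\le c$ and every set $A$ of edges, the edges in $A$ contain at least $\min\{|A|,n^{i-1}\}$ distinct sets of size $i$.

**Lemma 3.** *With probability $1-o(1)$, a random hypergraph is spread and has between $n^{c-1}$ and $n^c$ edges.*

*Proof.* The number of edges is binomial with mean $(1+o(1))n^c/r!$, which gives the bounds on its size.

Fix $i$ and a family $\mathcal F$ of $t$ sets of size $i$, where $1\le t\le n^{i-1}$. Say that $\mathcal F$ *spans* an $r$-set if it contains all of that set's $i$-subsets. A spanned set is a union of $r/i$ members of $\mathcal F$. So the number of spanned sets is at most

$$t^{r/i}\le n^{r-r/c}\le n^{r-3c}.$$

The probability that at least $t$ of them are edges is at most $(n^{r-3c}\cdot n^{c-r})^t=n^{-2ct}$. There are at most $n^{ct}$ families for each $i$ and $t$. Hence, except with probability $c\sum_{t\ge1}n^{-ct}=o(1)$, every such family spans fewer than $t$ edges.

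Now let $\mathcal F$ consist of the $i$-subsets of the edges in a nonempty set $A$. It spans every edge in $A$, so either $|\mathcal F|>n^{i-1}$ or $|\mathcal F|>|A|$. ∎

**Claim 4 (Step 4).** *If $H$ is spread, then every feasible pair in $G_\alpha(H)$ satisfies*

$$|B|\ge\frac U{4n}\,|A|^{1-w}.\tag{1}$$

*In particular, $\mu_p(G_\alpha(H))\ge U/(4n)$.*

*Proof.* Choose $i\in\{1,\dots,c\}$ with $n^{i-1}\le|A|\le n^i$. Call a service in $A$ *pooled* if $B$ holds at least half of each of its level-$i$ pools.

Suppose that at least half of the services in $A$ are pooled. Since $H$ is spread, they use at least $n^{i-1}/2$ distinct level-$i$ pools. Hence $|B|\ge n^{i-1}u_i/4$.

Otherwise, at least half of the services in $A$ are not pooled. The pools of such a service contain $d-n$ operators, and $B$ misses more than $u_i/2$ of them. To reach $d$ operators, $B$ must hold more than $u_i/2$ of the service's private operators. Private operators are not shared, so again $|B|\ge n^{i-1}u_i/4$.

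In both cases $|B|\ge Un^{i(1-w)}/(4n)$, which implies (1). The bound on $\mu_p$ follows because $w\le1/q$ gives $1-w\ge1/p$. ∎

### 3.4 Proofs of Steps 5 and 6

Inequality (1) is concave in $|A|$, so it does not immediately rule out a long sequence of small attacks. The next claim shows that the shock exposes too few services for such a sequence to get going.

**Claim 5 (Step 5).** *If $H$ is spread, then $\rho_p(G_\alpha(H),\psi,T)\ge U/n^4$ for every $T$.*

*Proof.* Let $\lambda=U/n^4$. By Claim 4, $\lambda G_\alpha(H)$ is secure. Take any shock and cascade in this graph. Let $a_t$ be the number of services corrupted in the first $t$ attacks, and let $x_t$ be the stake that these attacks destroy. By Lemma 1 and (1),

$$a_t^{1-w}\le\frac{4n}U(\Delta+x_t).\tag{2}$$

We show by induction that $x_t\le\Delta$, starting from $x_0=0$. Attack $t$ is profitable, so

$$x_t-x_{t-1}\le\lambda a_t^{1/p}\le\lambda a_t^{1-w}\le\frac{\Delta+x_t}2.$$

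Since $x_{t-1}\le\Delta$, this gives $x_t\le3\Delta$. Substituting into (2) gives $a_t^{1-w}\le16n\Delta/U\le n^2$. As $w<1/2$, it follows that $a_t\le n^4$. Each corrupted service adds at most $\lambda$ to the profit of its attack, so $x_t\le\lambda a_t\le U\le\Delta$. This completes the induction, and hence $R^T_\psi\le2\psi$. ∎

For Step 6, we treat (b) and (c) together. For (b), take $\tau=0$, so that $\kappa(w)=w/p$. For (c), take $\alpha=1$.

Suppose that an audit has overhead $S^{\kappa(w^*)-\epsilon}$. We may assume that $\epsilon<\kappa(w^*)$. Choose $w\in(0,w^*)$ with $\kappa(w)\ge\kappa(w^*)-\epsilon/2$, and choose $c\ge14/\epsilon$. Since $S\le n^c$, the overhead is at most $n^{c\kappa(w)-7}$.

Given $H$, answer "dense" if its number of edges lies outside $[n^{c-1},n^c]$. Otherwise run the audit on $G_\alpha(H)$.

- If $H$ is dense, the output is at most $2Un^{2-c\kappa(w)}$, by Claim 3.
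- If $H$ is random, then with probability $1-o(1)$ the margin is at least $U/n^4$, by Lemma 3 and Claims 4 and 5. The output is then at least $Un^{3-c\kappa(w)}$.

Comparing the output with a value between these two bounds contradicts DvR. This completes the proof of Theorem 1. ∎

## 4 Cascades of Unbounded Length

When $T=S$, Theorem 1(a) gives overhead $O(S^{1/q}\log^2W)$, which is already achieved by auditing the linear adversary. We now show that this exponent is optimal for every $p>1$, with a shock of constant size and without DvR. Part (b) uses the Small Set Expansion Hypothesis (SSEH) of [RS10].

**Theorem 2.** *Fix $p\in(1,\infty]$, $\psi\in(0,1/4]$ and $\epsilon>0$, and let $T=S$.*

*(a) Unless P = NP, no audit for $\rho_p$ has overhead $S^{1/q-\epsilon}$.*

*(b) Assume SSEH and NP ⊄ BPP. Then there is no such audit even if all stakes and profits equal $1$ and all thresholds equal any fixed $\alpha\in(0,1]$.*

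Both reductions produce a graph $G$ and a number $\Gamma>S^{1/q-\epsilon}$. In one case $R_\psi(G)\ge1-\psi$, so $\rho_p\le1$. In the other case $\Gamma G$ is secure and $R_\psi(\Gamma G)\le2\psi$, so $\rho_p\ge\Gamma$. An audit with overhead $S^{1/q-\epsilon}$ would tell the cases apart. As in hardness proofs for influence maximization [KKT03], a trigger that is hard to find sets off a large loss.

### 4.1 Proof of Theorem 2(a)

We reduce from Partition [Kar72]: given positive integers $a_1,\dots,a_n$ with sum $2b$, decide whether some subset sums to $b$.

We may assume that every $a_i\ge b/n$. To see this, start from $m$ numbers with sum $2b'$, add $2b'$ to each, and append $m$ copies of $2b'$. The new target is $(2m+1)b'$. A subset meets it exactly when it has $m$ elements and their original values sum to $b'$, so the answer is unchanged.

Let $L\ge n$ be the bit length of the instance. Let $S=L^h$ for a fixed integer $h>1/\epsilon$, and let $\pi=1-2\psi$.

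- There are $n$ *large* operators, which validate every service. Operator $i$ has stake $\psi Sa_i/b$.
- Each service has one private operator, with stake $\pi$.
- Each service has profit $\pi$ and threshold $\pi/(\pi+\psi S)$.

The large operators hold $2\psi S$ in total, and $\sigma_V=S$. Clearing denominators makes the stakes and profits integers without changing the margins. It gives $\log W=O(S^{1/h})$, so the logarithmic factor in Theorem 1(a) is negligible on these instances when $h$ is large.

A private operator can corrupt its service alone exactly when the remaining large stake is at most $\psi S$.

If a partition exists, the shock deletes large stake exactly $\psi S$. Each private operator then attacks its own service, and $R_\psi(G)\ge\psi+\pi=1-\psi$.

If no partition exists, every shock leaves large stake strictly above $\psi S$. Every feasible coalition then contains a large operator, and so costs at least $\psi S/n$. Let $\Gamma=\psi S^{1/q}/n$. Every profit in $\Gamma G$ is at most $\Gamma\pi S^{1/p}<\psi S/n$, so there is no attack before or after any shock. For large $L$ we have $\Gamma>S^{1/q-\epsilon}$. ∎

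### 4.2 Proof of Theorem 2(b)

The preceding instance has small thresholds and finely tuned stakes. To remove both features, we use the following result.

**Lemma 4** ([Man17, Lemma 9]). *Assume SSEH. For every $\delta>0$, given a bipartite graph with sides $X$ and $Y$ of size $n$, it is NP-hard to distinguish the case that it contains $K_{(1/2-\delta)n,(1/2-\delta)n}$ from the case that it contains no $K_{\delta n,\delta n}$.*

We amplify this gap by sampling, as in the randomized graph product [BS92]. Fix an integer $h>\max\{3,4/\epsilon\}$ and let $\delta=3^{-h}$. For large $n$, put

$$S=n^h,\qquad g=n^{h-3},\qquad t=\lceil\log_3n\rceil,\qquad N=\Big\lceil\frac{3ng}{4\psi}\Big\rceil,\qquad\Gamma=\frac{S^{1/q}}{n^4}.$$

There are $N$ operators of unit stake. Form one pool of $g$ operators for each vertex of $Y$, and one common pool of $g$ operators. The remaining operators, at least $(1-2\psi)N$ of them, form the *reserve*.

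Each service independently draws $t$ vertices of $X$ and one reserve operator, all uniformly and independently. It is validated by that reserve operator, by the common pool, and by the pool of every $y\in Y$ that is nonadjacent to at least one of the drawn vertices. It has profit $1$ and threshold $\alpha$.

**Claim 6.** *If the large biclique exists, then $R_\psi(G)\ge1-\psi$ with probability $1-o(1)$.*

*Proof.* Let the biclique have sides $X^*$ and $Y^*$, each of size at least $n/3$. The shock deletes the common pool and the pools of $Y\setminus Y^*$. Its stake is at most $(2n/3+1)g\le\psi N$.

Fix a reserve operator. A service draws this operator and draws only vertices of $X^*$ with probability at least $3^{-t}/N\ge1/(3nN)$. The probability that no service does so is at most $e^{-S/(3nN)}=e^{-\Omega(n)}$.

By a union bound, with probability $1-o(1)$ every reserve operator is the only remaining operator of some service. It can attack that service at cost $1$ for profit $1$. So the whole reserve is lost. ∎

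**Claim 7.** *If there is no $K_{\delta n,\delta n}$, then with probability $1-o(1)$ the graph $\Gamma G$ is secure and $R_\psi(\Gamma G)\le2\psi$.*

*Proof.* Say that a service is *confined* to $J\subseteq Y$ if all its pools, apart from the common one, belong to vertices of $J$.

If $|J|\le0.9n$, then at most $\delta n$ vertices of $X$ are adjacent to all of $Y\setminus J$. A service is therefore confined to $J$ with probability at most $\delta^t\le1/S$. The probability that at least $n$ services are confined to $J$ is at most $1/n!$. Since $2^n/n!=o(1)$, we may assume that fewer than $n$ services are confined to each such $J$.

Any attack in $\Gamma G$ uses stake at most $\Gamma S^{1/p}=g/n$. So a service has at most $g/(\alpha n)\le g/10$ remaining operators when it is attacked. Initially each service has at least $g$ operators, so $\Gamma G$ is secure.

We show by induction that the attacks in a cascade destroy at most $g$ stake in total. Suppose that this holds just before some attack. Let $J$ be the set of vertices whose pools have lost at least $0.9g$ operators by then. We have

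$$|J|\le\frac{\psi N+g}{0.9g}\le0.9n.$$

Every service in this attack or an earlier one is confined to $J$, so there are fewer than $n$ such services. These attacks therefore destroy at most $\Gamma n\le g$ stake. This completes the induction, and $g\le\psi N$ gives the claim. ∎

Since $\Gamma=S^{1/q-4/h}>S^{1/q-\epsilon}$, the audit would solve the problem of Lemma 4 in randomized polynomial time. This proves Theorem 2(b). ∎

## 5 Conclusion and Future Directions

Diminishing returns lower the stake that a restaking network needs, but under the assumptions above they also make that amount polynomially hard to estimate. If cascades can run unchecked, the worst-case overhead is as large as the greatest possible saving. Fast rebalancing therefore has a second benefit besides limiting losses: it reduces the stake needed to certify that a network is safe.

Several questions remain open.

- For $p>2$, the exponent for a single attack lies between $1/(2p)$ and $(p-1)/p^2$ under DvR. To close this gap our reduction would need $w>1/2$, where the natural planted problem is easy [DMW23].
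- Theorem 1(b) relies on exact thresholds. An audit that is allowed a constant error in the thresholds might have a smaller overhead.
- Theorem 1(c) uses unanimous thresholds and polynomially small shocks. We have not determined the dependence on $T$ when all thresholds are $1/3$.

Finally, our lower bounds concern worst-case graphs. A protocol that controls which operators join which services could aim to stay within a class of graphs that is easy to audit.

## A Proof of Lemma 2

Let $d_s=\lceil\alpha_s\sigma_{\partial s}\rceil$. A coalition $B$ corrupts $s$ exactly when $\sigma_{B\cap\partial s}\ge d_s$.

**The Case $p=\infty$.** The margin $\mu_\infty$ is attained at a single service, since we can drop all but the most profitable service from any feasible pair. For each service $s$, consider the following two coalitions, when they exist:

- the operator of $s$ with the least stake among those with stake at least $d_s$;
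- operators of $s$ with stake below $d_s$, added one at a time until their total reaches $d_s$.

If a cheapest coalition for $s$ contains an operator with stake at least $d_s$, the first choice is optimal. Otherwise the second choice exists and costs less than $2d_s$, which is at most twice the optimum. Return the best ratio over all services.

**The Case $p=1$.** We combine greedy covering [Wol82] with the truncation used in knapsack-cover inequalities [CFLP00]. We make no attempt to optimize the logarithms.

Fix $\lambda>0$ and let $A_0=S$. Round $k$ starts with $B=\emptyset$ and maintains the residual demands $z_s=\max\{0,\ d_s-\sigma_{B\cap\partial s}\}$. While some $v\notin B$ satisfies

$$\sigma_v\le\lambda\sum_{s\in A_k:\ v\in\partial s,\ z_s>0}\pi_s\min\{1,\sigma_v/z_s\},\tag{3}$$

add $v$ to $B$. Then let $A_{k+1}=\{s\in A_k:z_s=0\}$. If $\pi_{A_{k+1}}\ge\pi_{A_k}/2$, return the feasible pair $(A_{k+1},B)$. If $A_{k+1}$ is empty, report failure. Otherwise start the next round. The total profit halves in each unsuccessful round, so there are at most $\Lambda$ rounds.

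*A returned pair has ratio at most $2\Lambda\lambda$.* When adding $v$ lowers a residual demand from $z$ to $z'$, we have

$$\min\{1,\sigma_v/z\}=\frac{z-z'}z\le\sum_{j=z'+1}^z\frac1j.$$

Summing (3) over the round gives $\sigma_B\le\lambda(1+\ln W)\,\pi_{A_k}\le2\Lambda\lambda\,\pi_{A_{k+1}}$.

*Failure implies $\lambda\le\Lambda\mu_1$.* Let $(A^*,B^*)$ be feasible, and consider the end of round $k$. Let $s\in A^*\cap(A_k\setminus A_{k+1})$. The operators of $s$ in $B^*\setminus B$ hold stake at least $z_s>0$, so

$$\sum_{v\in(B^*\setminus B)\cap\partial s}\min\{1,\sigma_v/z_s\}\ge1.$$

Inequality (3) fails for every $v\in B^*\setminus B$. Summing over these operators gives

$$\lambda\,\pi_{A^*\cap(A_k\setminus A_{k+1})}\le\sigma_{B^*}.$$

On failure, the sets $A_k\setminus A_{k+1}$ partition $S$. Summing over the rounds gives $\lambda\pi_{A^*}\le\Lambda\sigma_{B^*}$.

Since $1/W\le\mu_1\le W$, we can try every power of two $\lambda$ in $[1/W,\ 2\Lambda W]$ and keep the best pair. One of these values satisfies $\Lambda\mu_1<\lambda\le2\Lambda\mu_1$. It cannot fail, and it returns a pair with ratio at most $4\Lambda^2\mu_1$. ∎

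## B Overlaps alone cannot beat $S^{1/p}$

The overlap of two services is $\theta_{s,t}=\sigma_{\partial s\cap\partial t}$, including the case $s=t$. Consider any estimate of $\mu_p$ that depends only on the overlaps, the profits, the thresholds and the list of stakes. We show that its overhead is $\Omega(S^{1/p})$ for infinitely many $S$, whatever its running time.

Fix a common threshold $\alpha$ and a prime $Q\ge2/\alpha$. For $m\ge2$, we build two graphs with unit stakes, unit profits and $S=(Q^m-1)/(Q-1)$ services.

- In $G$, the operators are the points of $\mathbb F_Q^m$ and the services are the hyperplanes through the origin.
- In $G'$, a core of $Q^{m-2}$ operators validates every service, and each service has $Q^{m-1}-Q^{m-2}$ private operators.

In both graphs, each service has $Q^{m-1}$ operators and any two services share $Q^{m-2}$ of them. Adding idle operators makes the lists of stakes equal. The estimate is therefore the same for both graphs.

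In $G$, the $Q^m$ points corrupt every service, so $\mu_p(G)\le Q^m/S^{1/p}$. In $G'$, corrupting a service takes at least $\alpha Q^{m-1}-Q^{m-2}\ge Q^{m-2}$ of its private operators, so $\mu_p(G')\ge Q^{m-2}$. The two margins differ by a factor of at least $S^{1/p}/Q^2$. ∎
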